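# Lower Bounds for Lyapunov-Based Tuning of Three-Layer Neural Networks in Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much of an unknown nonlinearity a neural network (NN) of fixed size can compensate when it is tuned online. Lyapunov-based designs rest on a dissipation inequality whose residual is left to a robust feedback term. We bound this residual from below for every locally Lipschitz adaptive NN with $m$ real states. We assume that the inequality holds for all input signals from one initial state, and that a bounded accumulated error keeps the states bounded.

The best residual lies between $D_{m+1}/(m+2)^2$ and $D_m$, where $D_m$ is the Kolmogorov width of the class of nonlinearities. For the $C^s$ unit ball in $d$ variables it has order $m^{-s/d}$, which fixed basis functions already attain. Even if the nonlinearity is exactly a three-layer logistic NN with $O(d^2)$ polynomially bounded weights, halving the trivial residual takes $d^{\Theta(d)}$ states. A separate closed-loop result, which uses no dissipation inequality, bounds from below the signum gain needed to track a quasi-periodic leader uniformly over a $C^s$ ball of plants.

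**Index Terms**—Formation control, Kolmogorov width, lower bounds, multi-layer neural networks, tuning laws.

## I. Introduction

Neural networks are a common means of compensating unknown dynamics in formation control. An NN with fixed basis functions on a lattice is easy to tune [2], but its size grows quickly with the accuracy and with the number of inputs. Networks with adjustable hidden layers can approximate far more efficiently [3]. This has motivated Lyapunov-based tuning laws for two-layer NNs [4] and for deep NNs [5].

In [1], Aryankia and Selmic combined a robust integral of the sign of the error (RISE) feedback [6] with a three-layer NN whose size is set in advance. For $d$ inputs, the hidden layers have $d$ and $2d+2$ neurons. The choice relies on a theorem of Ismailov [7], by which this size gives arbitrary accuracy for a specially constructed sigmoidal activation. However, the robust term in [1] must cover the remainder of a linearization as well as the approximation error. It is natural to ask whether a better expansion, Lyapunov function, activation, or tuning law could make this residual small at the same size. We show that it cannot, if the resulting inequality is to hold for all input signals.

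Three lines of earlier work are closest to ours. In [3], [8], [9], lower bounds were proved for linear methods, whose features are fixed before learning. The statistical query method [10], applied to gradient learners in [11], allows features to change but requires that observations have limited accuracy. In [12], [13], memory lower bounds were proved for online learning, with memory counted in bits.

In comparison with these works, we consider arbitrary nonlinear adaptation of real states, with no limit on precision or on the size of the adaptation gains. The lower bounds are nevertheless governed by *linear* approximation. The idea of making many targets produce the same learning history comes from the statistical query method. We realize it by fast switching, as in the relaxation of differential inclusions [14].

We make three contributions.

1. For every bounded class of continuous nonlinearities, we bound the best residual above and below by Kolmogorov widths. For smooth classes we find its exact order (Theorems 1 and 2).
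2. For controllers with the structure of [1] on any directed graph, we bound from below the signum gain needed for bounded, uniform tracking of a quasi-periodic leader (Theorem 3).
3. We construct nonlinearities that the NN of [1] represents exactly, but for which every admissible tuning law with polynomially many states is asymptotically no better than switching the NN off (Theorem 4).

Section II states the model. Section III proves the general bounds, Section IV gives the three-layer example, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Notations

Let $\Omega\subset\mathbb R^d$ be compact, and let $\mathcal F$ be a nonempty bounded subset of $C(\Omega)$. Its Kolmogorov width is

$$D_m(\mathcal F)=\inf_{\dim U\le m}\ \sup_{y\in\mathcal F}\ \inf_{g\in U}\|y-g\|_\infty ,$$

where $U$ ranges over linear subspaces of $C(\Omega)$. All measures below have finite support, and $\mu[g]=\int g\,d\mu$. The logistic function is $\sigma(t)=1/(1+e^{-t})$. For an integer $s\ge1$, the $C^s$ unit ball consists of the $C^s$ functions whose partial derivatives of orders $0,\dots,s$ are bounded by one.

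### B. Problem Formulation

Consider $N$ agents with states $p_i,v_i\in\mathbb R^n$ and dynamics

$$\dot p_i=v_i,\qquad \dot v_i=f_i(p_i)+u_i. \tag{1}$$

This is a special case of the plant in [1]. Given graph weights $a_{ij},b_i\ge0$, a leader position $p_0(t)$, and desired offsets $o_i$, put

$$e_i=\sum_j a_{ij}(p_i-p_j-o_i+o_j)+b_i(p_i-p_0-o_i),\qquad \zeta_i=\dot e_i+k_1e_i .$$

The controller of [1] has the form

$$u_i=-k_0\zeta_i-z_i,\qquad \dot z_i=k_0k_2\zeta_i+\hat y_i+\kappa_i\,\mathrm{sgn}(\zeta_i), \tag{2}$$

where $k_0,k_1,k_2$ are constants and $\hat y_i$ is the NN output. Solutions are those of the differential inclusion with $\mathrm{sgn}(0)=[-1,1]$ in each component. The gain $\kappa_i$ covers what the NN leaves uncompensated. Our objective is to determine how small this part can be made.

### C. Neural Networks

An *adaptive NN of order $m$* is a system

$$\dot\theta=\psi(\theta,x,\zeta),\qquad \hat y=\phi(\theta,x,\zeta),\qquad \theta(0)=\theta_0\in\mathbb R^m. \tag{3}$$

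The state $\theta$ collects all weights, filters, and adaptive gains. No layered structure is required. Except in Section III-C, $\zeta$ and $\hat y$ are scalar. The lower bounds extend to vector outputs by setting all but one component of $\zeta$ to zero.

A *test signal* is a piecewise constant map $(x,\zeta):[0,T]\to\Omega\times[-1,1]$.

**Assumption 1.** The maps $\psi,\phi$ are continuous, and locally Lipschitz in $\theta$ uniformly in $(x,\zeta)$. For each $S>0$, the solutions driven by test signals with $\int_0^T|\zeta|\,dt\le S$ stay in a bounded set $\mathcal R_S$ that is independent of $T$.

**Remark 1.** The tuning laws of [1] satisfy Assumption 1. Since $t\sigma'(t)$ is bounded, the two outer weight matrices obey

$$\|\dot{\hat W}\|+\|\dot{\hat Z}\|\le C|\zeta|\,(1+\|\hat W\|+\|\hat Z\|).$$

Gronwall's inequality bounds them in terms of $S$. The adaptive gain is also bounded in terms of $S$. The inner matrix then obeys $\|\dot{\hat V}\|\le C_S|\zeta|(1+\|\hat V\|)$, so it is bounded too.

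Some such assumption is necessary. The system $\dot\theta=1$, $\theta_0=1$, $\hat y=\theta^2\zeta$ satisfies (4) below with $\varepsilon=0$ merely by using unbounded feedback gain.

**Definition 1.** The NN (3) has *residual* $\varepsilon\ge0$ on $\mathcal F$ if, for each $y\in\mathcal F$, there is a finite $C_y$ such that every test signal satisfies

$$\int_0^T\zeta\,\big(y(x)-\hat y\big)\,dt\le C_y+\varepsilon\int_0^T|\zeta|\,dt. \tag{4}$$

We write $E_m(\mathcal F)$ for the infimum of the residuals of all NNs of order $m$ that satisfy Assumption 1.

**Remark 2.** Lyapunov-based tuning laws are designed so that some function $V_y(\theta)\ge0$ satisfies

$$\dot V_y\le-\zeta(y-\hat y)+\varepsilon|\zeta|.$$

This gives (4) with $C_y=V_y(\theta_0)$. In [1], $V_y$ is the weight part of the Lyapunov function divided by $k_2$, and

$$\varepsilon=\bar\epsilon_M+\frac{W_m^2+Z_m^2+V_m^2}{2k_2}.$$

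Here $\bar\epsilon_M$ is the bound assumed there on the linearization remainder, and $W_m,Z_m,V_m$ bound the ideal weights. Definition 1 allows any $V_y$, with no regularity. An extra term $k\zeta^2$ can be absorbed by replacing $\phi$ with $\phi+k\zeta$.

The initial state $\theta_0$ is common to all $y\in\mathcal F$. An analysis that assumes initial weights close to the ideal ones therefore concerns a correspondingly small class. If $\psi(\theta,x,0)=0$, as in [1], pauses with $\zeta=0$ change neither side of (4), so $x$ may be moved between its test values as slowly as desired.

## III. Lower Bounds

### A. Indistinguishable Signals

Over a short interval, the state (3) responds to only $m$ linear functionals of the time spent at each input value. The next definition describes nonlinearities that can be excited without changing these functionals.

**Definition 2.** Functions $y_1,\dots,y_M$ are *$(k,\delta)$-hidden* if the following holds. For every subspace $U\subset C(\Omega)$ with $\dim U\le k$, there are a probability measure $\mu$ and functions $h_j:\operatorname{supp}\mu\to[-1,1]$ such that

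$$\mu[h_jg]=0\quad(g\in U,\ 1\le j\le M),\qquad \frac1M\sum_{j=1}^M\mu[h_jy_j]\ge\delta. \tag{5}$$

The measure $\mu$ may depend on $U$, but it is the same for all $j$.

**Lemma 1.** If $\mathcal F$ contains an $(m+1,\delta)$-hidden family, then $E_m(\mathcal F)\ge\delta$.

*Proof:* Let (3) satisfy Assumption 1 and have residual $\varepsilon$. Fix $S,\eta>0$. Let $\mathcal K$ be a closed ball containing all points within distance one of $\mathcal R_S$. On $\mathcal K\times\Omega\times[-1,1]$, let $B$ bound $\|\psi\|$, and let $L$ be a Lipschitz constant of $\psi$ and $\phi$ in $\theta$.

For $a\in(0,1]$, write $\psi_\pm=\psi(\theta,\cdot,\pm a)$ and $\phi_\pm=\phi(\theta,\cdot,\pm a)$. By uniform continuity, choose $a$ such that $|\phi_+-\phi_-|\le2\eta$ for all $\theta\in\mathcal K$. Set $T=S/a$.

For $\theta\in\mathcal K$, let $U_\theta$ be spanned by $\phi_++\phi_-$ and the $m$ components of $\psi_+-\psi_-$. Take $\mu_\theta$ and $h_{j,\theta}$ from (5). Define probability measures on $\Omega\times\{a,-a\}$ by

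$$\rho_{j,\theta}(x,\pm a)=\mu_\theta(x)\,\frac{1\pm h_{j,\theta}(x)}2 .$$

The orthogonality in (5) gives

$$\rho_{j,\theta}[\psi(\theta,\cdot,\cdot)]=\tfrac12\mu_\theta[\psi_++\psi_-]=:G(\theta), \tag{6}$$

which does not depend on $j$. It also gives

$$\rho_{j,\theta}\big[\zeta\,(y_j-\phi(\theta,\cdot,\cdot))\big]=a\,\mu_\theta[h_{j,\theta}y_j]-\tfrac a2\,\mu_\theta[\phi_+-\phi_-]. \tag{7}$$

The average of (7) over $j$ is at least $a(\delta-\eta)$.

Divide $[0,T]$ into equal intervals of length $\Delta$, with $B\Delta e^{LT}<1$. Define the reference sequence

$$\vartheta_0=\theta_0,\qquad \vartheta_{l+1}=\vartheta_l+\Delta G(\vartheta_l).$$

No continuity of $G$ is needed. On $[l\Delta,(l+1)\Delta)$, let the $j$-th test signal visit each atom of $\rho_{j,\vartheta_l}$ for a fraction of the time equal to its mass. Since $|\zeta|=a$, the resulting solution $\theta_j(t)$ stays in $\mathcal R_S$.

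Put $r_l=\max_j\|\theta_j(l\Delta)-\vartheta_l\|+B\Delta$. On the $l$-th interval, $\|\theta_j(t)-\vartheta_l\|\le r_l$. If $\vartheta_l\in\mathcal K$, then (6) yields $r_{l+1}\le(1+L\Delta)r_l$. By induction,

$$r_l\le B\Delta e^{LT}<1 .$$

Hence every $\vartheta_l$ lies in $\mathcal K$, and the construction is well defined on $[0,T]$.

Apply (4) to $y_j$ with the $j$-th signal and average over $j$. Replacing $\theta_j(t)$ with $\vartheta_l$ changes $\hat y$ by at most $Lr_l$. From (7), we obtain

$$S\big(\delta-\eta-LB\Delta e^{LT}\big)\le\max_jC_{y_j}+\varepsilon S .$$

Let $\Delta\to0$, then $\eta\to0$, and finally $S\to\infty$. It follows that $\varepsilon\ge\delta$. ∎

### B. Residual Analysis

The first theorem compares arbitrary tuning with tuning of a linear model. Its determinant argument is the maximal-volume principle of [15].

**Theorem 1.** Let $\mathcal F\subset C(\Omega)$ be nonempty and bounded, and let $m\ge1$.

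(a) The best residual satisfies

$$\frac{D_{m+1}(\mathcal F)}{(m+2)^2}\le E_m(\mathcal F)\le D_m(\mathcal F). \tag{8}$$

Moreover, $E_m(\mathcal F)=0$ for some $m$ if and only if $\mathcal F$ spans a finite-dimensional space.

(b) Let an NN satisfy Assumption 1, have residual $\varepsilon$ on $\mathcal F$, and use a tuning law $\psi=\Psi(\theta,x)\zeta$ that is linear in $\zeta$. Then the NN with frozen features,

$$\dot\xi=\Psi(\theta_0,x)\zeta,\qquad \hat y=\phi(\theta_0,x,0)+\xi^T\Psi(\theta_0,x),\qquad \xi(0)=0,$$

also has residual $\varepsilon$ on $\mathcal F$.

*Proof:* (a) Let $g=(g_1,\dots,g_m)^T$ be continuous, and suppose that each $y\in\mathcal F$ has a vector $\theta_y$ with $\|y-\theta_y^Tg\|_\infty\le\varepsilon$. The classical law $\dot\theta=g(x)\zeta$, $\hat y=\theta^Tg(x)$ satisfies Assumption 1 and

$$\frac{d}{dt}\,\frac12\|\theta-\theta_y\|^2\le-\zeta(y-\hat y)+\varepsilon|\zeta|. \tag{9}$$

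This proves the upper bound.

For the lower bound, put $k=m+2$ and assume $D=D_{m+1}(\mathcal F)>0$. Let $\Lambda_j$ be the supremum of $|\det[y_i(x_l)]_{i,l\le j}|$ over $y_i\in\mathcal F$ and $x_l\in\Omega$, with $\Lambda_0=1$.

Adding a function $y$ and a point $x$ to a nonsingular $j\times j$ matrix multiplies its determinant by $y(x)-Iy(x)$. Here $Iy$ is the interpolant of $y$ at $x_1,\dots,x_j$ from the span of $y_1,\dots,y_j$. For $j\le k-1$, the supremum of $|y(x)-Iy(x)|$ is at least $D$. Hence $\Lambda_{j+1}\ge D\Lambda_j>0$ for these $j$.

Fix $\eta\in(0,1)$ and choose $A=[y_i(x_l)]_{i,l\le k}$ with $|\det A|\ge(1-\eta)\Lambda_k$. By Cramer's rule, every entry of $A^{-1}$ has magnitude at most $1/((1-\eta)D)$.

Given $U$ with $\dim U\le k-1$, choose $h\in\mathbb R^k$ with $\|h\|_\infty=1$ and $\sum_lh_lg(x_l)=0$ for all $g\in U$. The identity $h=A^{-1}Ah$ implies $\|Ah\|_1\ge(1-\eta)D$. Let $\mu$ be uniform on the $k$ points, and assign to $y_i$ the function $x_l\mapsto\pm h_l$, with the sign of $(Ah)_i$. The average in (5) equals $\|Ah\|_1/k^2$. Lemma 1 and $\eta\to0$ give (8).

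If $\mathcal F$ spans an infinite-dimensional space, a nonsingular $A$ exists for every $k$. The same argument then gives $E_m>0$ for every $m$. The converse follows from the upper bound.

(b) Fix $y\in\mathcal F$. Let $D$ now denote the uniform distance from $y-\phi(\theta_0,\cdot,0)$ to the span of the components of $\Psi(\theta_0,\cdot)$. By (9), it suffices to show $D\le\varepsilon$, and we may assume $D>0$.

The characterization of best uniform approximation [16, Ch. 3] provides a finitely supported probability measure $\mu$ and a function $h$ with values $\pm1$ such that

$$\mu[h\,\Psi(\theta_0,\cdot)]=0,\qquad \mu[h\,(y-\phi(\theta_0,\cdot,0))]=D .$$

Use this pair on every interval in the proof of Lemma 1, with $M=1$. The mean velocity at $\theta_0$ is zero, so $\vartheta_l=\theta_0$ for all $l$. For sufficiently small $a$, the left side of (7) is at least $a(D-\eta)$. The rest of that proof gives $\varepsilon\ge D$. ∎

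For smooth classes, the polynomial factor in (8) can be removed. We use the counting of sign patterns, as in [17].

**Theorem 2.** Let $\mathcal F_s$ be the $C^s$ unit ball on $[0,1]^d$. There are $c,C>0$, depending only on $d$ and $s$, such that

$$c\,m^{-s/d}\le E_m(\mathcal F_s)\le C\,m^{-s/d}\qquad(m\ge1).$$

*Proof:* The upper bound follows from (8) and the classical estimate $D_m(\mathcal F_s)\le Cm^{-s/d}$ [18].

Put $k=m+1$, $q=\lceil(64k)^{1/d}\rceil$, and $P=q^d$. Divide the cube into $P$ equal cubes with centers $x_l$. Fix a smooth function $\beta$ in the $C^s$ unit ball, supported in $(-\frac12,\frac12)^d$, with $\beta(0)>0$. For $\tau\in\{-1,1\}^P$, the function

$$y_\tau(x)=q^{-s}\sum_l\tau_l\,\beta\big(q(x-x_l)\big)$$

belongs to $\mathcal F_s$. It satisfies $y_\tau(x_l)=b\tau_l$, where $b=\beta(0)q^{-s}$.

Let $\dim U\le k$, identify its functions with their values at the centers, and let $\mu$ be uniform on the centers. By duality,

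$$\max\{\mu[hy_\tau]:\ \|h\|_\infty\le1,\ h\perp U\}=\frac bP\,\min_{g\in U}\|\tau-g\|_1. \tag{10}$$

Count zero as a positive sign. The sign patterns of $U$ form a class of Vapnik–Chervonenkis dimension at most $k$, so Sauer's lemma bounds their number by $(eP/k)^k$. By Hoeffding's inequality, a uniformly random $\tau$ differs from a given pattern in at most $P/4$ places with probability at most $e^{-P/8}$. Since $P\ge64k$,

$$(eP/k)^k\,e^{-P/8}<\tfrac12 .$$

Thus at least half of all $\tau$ differ from every pattern of $U$ in more than $P/4$ places. Each disagreement contributes at least one to $\|\tau-g\|_1$, so the mean of (10) is at least $b/8$. The family $\{y_\tau\}$ is therefore $(m+1,b/8)$-hidden, and Lemma 1 applies. ∎

**Remark 3.** Theorem 2 holds even for the activation of [7], whose approximation error at fixed size is arbitrarily small. A residual $\varepsilon$ on $\mathcal F_s$ still requires order $\varepsilon^{-d/s}$ states, which is the size of a lattice of fixed basis functions.

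### C. Closed-Loop Analysis

We now drop (4) and Assumption 1, and study the formation directly. Agent $i$ uses (2) and a vector-valued NN (3) of order $m$ with $x=(p_i,v_i)$. The maps $\psi_i,\phi_i$ and the gain $\kappa_i$ are locally Lipschitz functions of $(\theta_i,p_i,v_i,\zeta_i)$. As in [1], they do not take $u_i$ as an input. The controllers and all initial states are independent of $f=(f_1,\dots,f_N)$.

The leader is

$$p_0(t)=(\sin\omega_1t,\dots,\sin\omega_nt)^T, \tag{11}$$

with positive, rationally independent frequencies. Fix an integer $s\ge2$, and call $f$ admissible if all its components lie in the $C^s$ unit ball on $\mathbb R^n$.

**Assumption 2.** All closed-loop solutions, for all admissible $f$, remain in one compact set. Moreover, $p_i-p_0-o_i\to0$ and $v_i-\dot p_0\to0$ uniformly over these solutions.

The following proof adapts the antipodal argument of [19] to the closed loop.

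**Theorem 3.** Consider (1)–(3) with the controllers just described and the leader (11), on any directed graph. Under Assumption 2,

$$\kappa_\infty:=\limsup_{t\to\infty}\ \sup\ \max_i|\kappa_i(t)|\ \ge\ c\,\omega_1\,(m+3n)^{-(s-1)/n}.$$

The supremum is over admissible $f$ and their solutions, and $c>0$ depends only on $n$ and $s$.

*Proof:* Put $q=\lfloor(m+3n)^{1/n}\rfloor+1$ and $P=q^n>m+3n$. Divide $[-\frac12,\frac12]^n$ into $P$ equal cubes with centers $x_l$. Fix a smooth $\beta$ in the $C^s$ unit ball, supported in $(-\frac12,\frac12)^n$, with $\partial_1\beta(0)>0$.

For $\tau\in\mathbb R^{NP}$ with $\|\tau\|_\infty=1$, define

$$F_i^\tau(p)=q^{-s}\sum_l\tau_{il}\,\beta\big(q(p-x_l)\big),\qquad f_i^\tau(p)=\big(F_i^\tau(p-o_i),0,\dots,0\big)^T .$$

Each $f^\tau$ is admissible, and $f^{-\tau}=-f^\tau$.

*Step 1: For every $T>0$, there are a $\tau$ and solutions for $f^\tau$ and $-f^\tau$ whose full states agree at time $T$.*

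Replace $\mathrm{sgn}(\zeta)$ with $\tanh(\zeta/\eta)$ componentwise. Multiply the vector field by a smooth, compactly supported cutoff that equals one near the compact set in Assumption 2. The state at time $T$ is then a continuous function of $\tau$ with values in $\mathbb R^{N(m+3n)}$. Since $NP-1\ge N(m+3n)$, the Borsuk–Ulam theorem gives antipodal parameters with the same final state.

Let $\eta\to0$. Along a subsequence, the parameters converge, both trajectories converge uniformly, and the hyperbolic tangents converge weak-$*$ to selections of $\mathrm{sgn}(\zeta)$. The limits solve the original inclusion as long as the cutoff equals one. By Assumption 2, they never leave that region. They therefore are solutions of (1)–(3), and they extend to all positive times.

*Step 2: Passage to exact tracking.*

Choose $T_j\to\infty$ with $\omega T_j\to0$ modulo $2\pi$. Apply Step 1 at $T_j$ and shift both solutions by $T_j$. The shifted solutions are uniformly bounded and uniformly Lipschitz. Along a subsequence, the parameters converge to some $\tau$, and both solutions converge locally uniformly on $[0,\infty)$. Mark the two limits by $+$ and $-$.

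The limits have the same initial state. By uniform tracking, both satisfy $p_i=p_0+o_i$, $v_i=\dot p_0$, and $\zeta_i=0$. Hence $\theta_i^+$ and $\theta_i^-$ solve the same locally Lipschitz equation with the same initial value. They coincide, and so do the two NN outputs.

Passing to the limit in the integral form of (2) shows that every component of $z_i^+-z_i^-$ is Lipschitz with constant $2\kappa_\infty$. From (1),

$$\ddot p_0=\pm f_i^\tau(p_0+o_i)-z_i^\pm ,$$

so $z_i^+-z_i^-=2f_i^\tau(p_0+o_i)$. Therefore

$$\big|\nabla F_i^\tau(p_0(t))^T\dot p_0(t)\big|\le\kappa_\infty\qquad(t\ge0). \tag{12}$$

*Step 3: Evaluation at a center.*

Choose $i,l$ with $|\tau_{il}|=1$. By Kronecker's theorem, $(p_0,\dot p_0)$ comes arbitrarily close to each pair $(x_l,v)$ with $v_r=\pm\omega_r(1-x_{l,r}^2)^{1/2}$, for every choice of signs. Choose the signs so that all terms of the inner product in (12) are nonnegative. Then

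$$\kappa_\infty\ge\tfrac{\sqrt3}{2}\,\omega_1\,\partial_1\beta(0)\,q^{1-s}.$$

The result follows from $q\le2(m+3n)^{1/n}$. ∎

**Remark 4.** For $C^2$ plants, as considered in [1], uniform tracking with a small signum gain $\kappa$ requires at least order $\kappa^{-n}$ states per agent, however large the linear gains are. Theorem 3 does not address convergence that is nonuniform in $f$, and we do not claim that its exponent is optimal.

## IV. A Three-Layer Example

We finally show that the residual can be large even when there is no approximation error. For $d\ge2$, let $\mathcal N_d$ be the set of functions $y:[0,1]^d\to[-1,1]$ computed exactly by a three-layer NN with the following properties:

- The hidden layers have $d$ and $2d+2$ logistic neurons, and the output is affine.
- All weights and biases have magnitude at most $16d^7$.

This NN has $3d^2+7d+5$ parameters. The choice $\hat y=0$ has residual one on $\mathcal N_d$.

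We need two lemmas. Orthogonal families are the usual source of statistical query bounds [10]. Here the functions $h_j$ must also be bounded pointwise, which we achieve by adding a few atoms to $\mu$.

**Lemma 2.** Let $\nu$ be a probability measure on a finite set $X\subset\Omega$, and let $\chi_1,\dots,\chi_M:X\to\{-1,1\}$ be orthonormal in $L^2(\nu)$. Suppose that $|y_j|\le1$ and $|y_j-\chi_j|\le\gamma$ on $X$. Then, for every $k\ge1$, the functions $y_j$ are $(k,\delta)$-hidden with

$$\delta=1-\gamma-3kM^{-1/3}.$$

*Proof:* Put $b=M^{-1/3}$ and $\eta=kb$. We may assume $\delta>0$, since otherwise $h_j=0$ suffices.

Let the restriction of $U$ to $X$ have dimension $r\le k$. Choose $x_1,\dots,x_r\in X$ to maximize the absolute determinant of the evaluation matrix of a basis. The associated Lagrange functions $\ell_i\in U$ satisfy $g=\sum_ig(x_i)\ell_i$ on $X$ for all $g\in U$. By Cramer's rule, $|\ell_i|\le1$ on $X$.

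Set $c_{ji}=\nu[\chi_j\ell_i]$, and let $\mathbf 1_x$ denote the unit mass at $x$. The signed measure

$$\lambda_j=\chi_j\nu-\sum_ic_{ji}\mathbf 1_{x_i}$$

annihilates $U$. Call $j$ good if $|c_{ji}|\le b$ for all $i$. Bessel's inequality gives $\sum_jc_{ji}^2\le1$ for each $i$. Hence at most $k/b^2=\eta M$ indices are not good.

Take

$$\mu=\frac{\nu+b\sum_i\mathbf 1_{x_i}}{1+rb}.$$

For good $j$, define $h_j$ by $h_j\mu=\lambda_j/(1+rb)$, so that $|h_j|\le1$. For the other indices, set $h_j=0$. Every good $j$ has $\lambda_j[y_j]\ge1-\gamma-\eta$. The average in (5) is thus at least

$$\frac{(1-\eta)(1-\gamma-\eta)}{1+\eta}\ge1-\gamma-3\eta .\qquad∎$$

**Lemma 3.** The class $\mathcal N_d$ contains a family satisfying the hypotheses of Lemma 2 with $M\ge(d/2)^{d-1}$ and $\gamma=4de^{-d^2}$.

*Proof:* Let $K$ be the power of two with $d/2<K\le d$. Let $\nu$ be uniform on

$$X=\{z/K:\ z\in\{0,\dots,K-1\}^d\}.$$

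For each $w\in\{0,\dots,K-1\}^d$ with $w_1=1$, put

$$t=Kw^Tx,\qquad \chi_w(x)=(-1)^{\lfloor2t/K\rfloor}.$$

There are $M=K^{d-1}$ such vectors. On $X$, $t$ is an integer in $[0,dK^2)$.

*Orthogonality.* As a function of $t$, $\chi_w$ has period $K$ and changes sign under a shift by $K/2$. It is therefore a combination of the characters $z\mapsto\exp(2\pi\mathrm i\,a\,w^Tz/K)$ with $a$ odd. If $aw\equiv a'w'\pmod K$, the first coordinate gives $a\equiv a'$. An odd $a$ is invertible modulo $K$, so $w=w'$. Distinct vectors thus use disjoint sets of characters, and the $\chi_w$ are orthonormal.

*First hidden layer.* This layer reduces $t$ modulo $K^2$. Put $\alpha=d^{-5}$ and $\lambda=4d^2$, and form the following affine combination of $d$ neurons:

$$\varrho=\frac4\alpha\Big(\sigma(\alpha t)-\frac12\Big)-K^2\sum_{i=1}^{d-1}\sigma\Big(\lambda\big(t-iK^2+\tfrac12\big)\Big).$$

On $X$, the first term equals $(2/\alpha)\tanh(\alpha t/2)$ and differs from $t$ by at most $\alpha^2t^3/12\le1/(12d)$. The $i$-th summand differs from the indicator of $t\ge iK^2$ by at most $e^{-\lambda/2}$. Writing $t'=t\bmod K^2$, we obtain

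$$|\varrho-t'|\le\frac1{12d}+d^3e^{-2d^2}\le\frac14. \tag{13}$$

*Second hidden layer and output.* Use $2K-1\le2d+2$ neurons, and set

$$y_w=1+2\sum_{l=1}^{2K-1}(-1)^l\,\sigma\Big(\lambda\big(\varrho-\tfrac{lK}2+\tfrac12\big)\Big).$$

The neuron outputs lie in $[0,1]$ and decrease with $l$. The alternating sum therefore gives $|y_w|\le1$ on the whole cube.

On $X$, (13) shows that the $l$-th neuron differs from the indicator of $t'\ge lK/2$ by at most $e^{-\lambda/4}=e^{-d^2}$. With exact indicators, the output would be $(-1)^{\lfloor2t'/K\rfloor}=\chi_w$. Hence $|y_w-\chi_w|\le4de^{-d^2}$ on $X$.

The parameters of the first layer are at most $4d^5$ in magnitude. Those of the second are at most $4\lambda/\alpha=16d^7$, and those of the output are at most $2$. Thus $y_w\in\mathcal N_d$. ∎

**Theorem 4.** For all $d\ge2$ and $m\ge1$,

$$E_m(\mathcal N_d)\ge1-(3m+4)\Big(\frac2d\Big)^{(d-1)/3}. \tag{14}$$

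For each fixed $\varepsilon\in(0,1)$, the least $m$ with $E_m(\mathcal N_d)\le\varepsilon$ is $d^{\Theta(d)}$ as $d\to\infty$.

*Proof:* For $d\ge2$, one has $4de^{-d^2}\le(2/d)^{(d-1)/3}$. Lemmas 1–3 with $k=m+1$ give (14), and hence the lower bound on $m$.

For the upper bound, the chain rule and $|\sigma'|\le\frac14$ show that every $y\in\mathcal N_d$ satisfies

$$\sum_i|\partial_iy|\le\frac{d^2(2d+2)(16d^7)^3}{16}\le768\,d^{24}.$$

Multilinear interpolation on a lattice of spacing $1/q$ has error at most $768\,d^{24}/q$ and uses $(q+1)^d$ fixed basis functions. Take $q=\lceil768\,d^{24}/\varepsilon\rceil$ and apply (8). ∎

For example, when $d=20$ the NN has 1345 parameters. By (14), every adaptive NN of that order that satisfies Assumption 1 has residual above $0.998$ on $\mathcal N_{20}$, compared with $1$ for no NN at all. A residual of $1/2$ requires more than $350{,}000$ states.

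## V. Conclusion

This paper bounded what online tuning can guarantee for an NN of prescribed size. Under Assumption 1, the residual in the dissipation inequality (4) is controlled by the Kolmogorov widths of the class of nonlinearities, whatever the depth of the NN. On smooth classes, tuning hidden layers does not improve the order attained by fixed basis functions. For nonlinearities represented exactly by the three-layer NN of [1] with polynomially bounded weights, any fixed improvement over the trivial residual takes $d^{\Theta(d)}$ states.

These statements concern guarantees for all input signals, and they do not exclude good performance along a particular trajectory. In closed loop, bounded and uniform tracking of a quasi-periodic leader also forces a trade-off between the order of the NN and the signum gain.

## References

[1] K. Aryankia and R. R. Selmic, "Formation control of nonlinear multi-agent systems using three-layer neural networks," arXiv:2203.04381, 2022.

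[2] R. M. Sanner and J.-J. E. Slotine, "Gaussian networks for direct adaptive control," *IEEE Trans. Neural Netw.*, vol. 3, 1992.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] F. L. Lewis, A. Yeşildirek, and K. Liu, "Multilayer neural-net robot controller with guaranteed tracking performance," *IEEE Trans. Neural Netw.*, vol. 7, 1996.

[5] O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, "Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[6] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] V. E. Ismailov, "On the approximation by neural networks with bounded number of neurons in hidden layers," *J. Math. Anal. Appl.*, vol. 417, 2014.

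[8] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," in *Proc. COLT*, 2020.

[9] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," arXiv:2108.04964, 2021.

[10] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proc. STOC*, 1994.

[11] R. Singh, M. De Llanza, and C. L. Buckley, "Representation complexity along learning trajectories: Trading width for precision and time," arXiv:2610.39027, 2026.

[12] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," arXiv:2303.01673, 2023.

[13] D. P. Woodruff, F. Zhang, and S. Zhou, "Streaming algorithms for learning with experts: Deterministic versus robust," arXiv:2303.01709, 2023.

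[14] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[15] S. A. Goreinov and E. E. Tyrtyshnikov, "Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm," *Doklady Math.*, vol. 83, 2011.

[16] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[18] G. G. Lorentz, *Approximation of Functions*. Holt, Rinehart and Winston, 1966.

[19] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.
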